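\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qgap}{\hat q_{\rm gap}}
\newcommand{\qwin}{\hat q_{\rm win}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{SCoRE sets without a covariance:\\ Simultaneous inference from a single Gaussian field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Simultaneous COnfidence Region of Excursion (SCoRE) sets computed from one
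Gaussian field whose variances are known and whose correlations are completely unknown.
We show that the field itself can calibrate the threshold, in finite samples and for
every target function. A sufficiently wide gap in the standardized values certifies
everything above it. For finitely many two-sided $z$-tests and $\alpha\le 0.3$, rejecting
the $j$ smallest $p$-values whenever $p_{(j)}\le \alpha^2p_{(j+1)}/10$ controls the
familywise error rate, sign errors included, whatever the number of tests and their
correlations. On finite domains a second rule also works without a gap. If the oracle
threshold is at most $q$ and at most $k$ sites carry a signal, it detects signals of size
$\sqrt{q^2+2\log k}+O(1)$, without knowing $q$ or $k$. For large $q$ and an unrestricted
number of sites, this is optimal up to an additive constant among all procedures that are
valid for every correlation. Under normal marginals alone, no bound free of the number of
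sites exists. For continuous fields, where gaps are usually absent, we bound the
misclassified volume in terms of the observed volume of the undecided region.
\end{abstract}

%========================================================================
\section{Introduction}
%========================================================================

Simultaneous inference has long relied on two kinds of critical values. The first kind
counts hypotheses \cite{Sidak,Holm}. It needs nothing but the test statistics, and for $m$
Gaussian statistics, most of them null, it is about $\sqrt{2\log m}$. The second kind uses
the joint law of the statistics and can be far smaller. Scheff\'e's constant
\cite{Scheffe}, for instance, stays fixed however many contrasts are examined. The joint
law must then be known, or be learned from replicated observations
\cite{WestfallYoung,RomanoWolf}.

Confidence regions for excursion sets are usually calibrated in the second way. Telschow,
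Ren and Schwartzman \cite{SCoRE} unified many of them under the name SCoRE sets. They
derived the limit law that determines the best constant threshold, and proposed this
\textit{oracle} as the proper target of multiple testing. To approach it they estimate the
set where the target function meets the level, and they bootstrap the noise on that set.

We ask how close one can get to the oracle when a single map of $z$-scores is all that is
available. There are no replicates, no model for the correlation and no geometry on the
domain. One might expect that counting hypotheses is then the only option. It is not,
because the values of a Gaussian field are rarely isolated: whatever the correlation, a
large null statistic is accompanied by others at the heights below it. If those companions
are missing from the data, the large statistic can be declared a signal.

\paragraph{Our Contributions.}
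Throughout, the errors are jointly Gaussian with known variances. The correlations and the
target function are arbitrary.

Our first result is the \textit{gap rule} of Theorem \ref{thm:gap}. It thresholds at the
first sufficiently wide gap in the standardized values, and it gives valid SCoRE sets in
finite samples. The required width involves neither the size of the domain nor the
correlations. The domain may be any countable set, or any separable space on which the
noise is continuous. Whenever the largest null statistic is followed by such a gap, the
rule does as well as the best nonnegative threshold chosen in hindsight. Corollary
\ref{cor:pvalues} restates it as a test on ratios of consecutive $p$-values.

Our second result is the \textit{window rule} of Theorem \ref{thm:window}, for finite
domains. It is a Bonferroni correction that counts only the statistics in a window of
heights chosen from the data. If the largest null statistic is $M\geq0$ and $k$ statistics
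exceed it, the threshold is at most $\sqrt{M^2+2\log(1+k)}$, up to a term that vanishes as
this quantity grows. The same idea gives a simultaneous confidence band, Corollary
\ref{cor:band}.

Our third result, Theorem \ref{thm:price}, determines the price of not knowing the
covariance. Suppose that the oracle threshold is at most $q$, with $q$ large, that there
are at most $k$ signals, and that the number of sites is unrestricted. Then the smallest
detectable signal is $\sqrt{q^2+2\log k}$ up to an additive constant. Hence the oracle is
attainable to first order exactly when $\log k=o(q^2)$. Joint normality is essential: with
normal marginals alone, no finite signal size suffices.

Finally, Theorem \ref{thm:volume} treats continuous images, where the values usually have
no gaps. It bounds the misclassified volume relative to the volume of the undecided region.
This is a relaxed guarantee of the kind suggested in the discussion of \cite{SCoRE}.

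All validity statements follow from three inequalities for Gaussian vectors, collected in
the Metatheorem of Appendix \ref{app:meta}.

\paragraph{Connections to the Literature.}
The regions of \cite{Sommerfeld,SCoRE,MaullinTelschow} are asymptotic and need the law of
the limiting noise. Those of \cite{Ren} need a simultaneous confidence band as input.
Resampling adapts to unknown dependence \cite{Meinshausen} and can be valid in finite
samples \cite{Arlot,Zinovev}, but it requires replicates. Davies \cite{Davies} approximates
the significance of a maximum from the total variation of the observed process, which uses
smoothness in a one-dimensional index.

The closest earlier idea we know is conditionalization \cite{Zhao,Ellis}. There the
$p$-values above a preselected cutoff are discarded and the others are rescaled, in order
to gain power when many nulls are conservative. Validity is proved under independence and,
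for the Bonferroni method, under several further sufficient conditions. The window rule is
a relative of that method with a different purpose. It chooses the cutoff from the data in
order to adapt to dependence, and it is valid for every Gaussian correlation.

Gaps between ordered statistics appear in Tukey's comparison of means \cite{Tukey}, in rank
verification \cite{HungFithian} and in the Kac--Rice test \cite{TaylorLoftus}. In those works
the dependence structure is known. Two of our tools are borrowed. The first is to move one
coordinate while its regression residual is held fixed, as in \cite{Lee,FithianLei}. The
second is Neeman's extension \cite{Neeman} of Borell's noise stability theorem
\cite{Borell}. We are not aware of earlier versions of the inequalities in the Metatheorem,
or of the boundary in Theorem \ref{thm:price}.

\paragraph{Organization of the Article.}
Section \ref{scn:notation} fixes the notation. Section \ref{scn:main} contains the
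assumptions and the results on SCoRE sets. Section \ref{scn:testing} translates them into
multiple tests and confidence bands. Section \ref{scn:price} states the optimality theorem,
and Section \ref{scn:discussion} discusses limitations and open questions. The proofs are in
the appendices.

%========================================================================
\section{Notations and Definitions}\label{scn:notation}
%========================================================================

We write $\phi$ and $\Phi$ for the standard normal density and distribution function,
$\bar\Phi=1-\Phi$, $z_\alpha=\bar\Phi^{-1}(\alpha)$ and
\[
 \Lambda(x)=-\log\bar\Phi(x),\qquad \Lambda(-\infty)=0 .
\]
Further, $x_+=\max(x,0)$, $\sup\emptyset=-\infty$, $\inf\emptyset=\infty$ and $0/0=0$.
Inner and outer probability are $\Prb_*$ and $\Prb^*$. The level $\alpha\in(0,1)$ is fixed.

Let $\mu:S\to\R$ be the target function and $\hat\mu$ an estimator with standard error
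$\tau\sigma(s)>0$. Let $\cA$ and $\cB$ be sets of real functions on $S$. As in \cite{SCoRE},
the excursion sets are $\cU_a=\{\mu>a\}$ and $\cL_b=\{\mu<b\}$, and $\hat\cU_a$, $\hat\cL_b$
are the same sets with $\hat\mu$ in place of $\mu$.

\begin{definition}[\textbf{SCoRE sets}]
A random threshold $\hat q$ \textit{yields $(1-\alpha)$-SCoRE sets} if
\begin{equation}\label{eq:score}
 \Prb_*\Big[\,\forall a\in\cA\ \forall b\in\cB:\
 \hat\cU_{a+\hat q\tau\sigma}\subseteq\cU_a\ \wedge\
 \hat\cL_{b-\hat q\tau\sigma}\subseteq\cL_b\,\Big]\ \ge\ 1-\alpha .
\end{equation}
\end{definition}

\begin{definition}[\textbf{Claims and the oracle}]
Let $I$ be the disjoint union of $S\times\cA$ and $S\times\cB$. The index $(s,a)$ stands for
the \textit{claim} $\mu(s)>a(s)$, and $(s,b)$ for the claim $\mu(s)<b(s)$. Their
\textit{statistics} are
\[
 Z_{(s,a)}=\frac{\hat\mu(s)-a(s)}{\tau\sigma(s)},\qquad
 Z_{(s,b)}=\frac{b(s)-\hat\mu(s)}{\tau\sigma(s)} .
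\]
Let $I_0\subseteq I$ be the set of false claims. We call $Z_i$, $i\in I_0$, the
\textit{null statistics} and put $M=\sup_{i\in I_0}Z_i$. The \textit{oracle threshold} $q^*$
is the $(1-\alpha)$-quantile of $M$.
\end{definition}

Thresholding at $\hat q$ makes the claims with $Z_i>\hat q$. The event in \eqref{eq:score} is
therefore $\{M\le\hat q\}$, and $M_+$ is the best nonnegative threshold in hindsight.
Theorem 1 of \cite{SCoRE} describes the limit law of $M$ as $\tau\to0$. Neither $M$ nor $q^*$
is observable, but the family $(Z_i)_{i\in I}$ is.

%========================================================================
\section{Covariance-Free SCoRE Set Theorems}\label{scn:main}
%========================================================================

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{(A1)}] The function $\tau\sigma$ is known, and $G=(\hat\mu-\mu)/(\tau\sigma)$ is
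a centered Gaussian process with unit variances.
\item[\textbf{(A2)}] The paths of $G$ are continuous for some semimetric under which $S$ is
separable.
\item[\textbf{(A3)}] The sets $S$, $\cA$ and $\cB$ are finite.
\end{itemize}

\begin{remark}
Assumption \textbf{(A2)} holds for every countable $S$, with the discrete metric. The
semimetric need not be known, and $G$ may be unbounded. The correlation may be singular
and may have either sign.
\end{remark}

\subsection{The Gap Rule}

Let $r\in[0,1]$ be such that all correlations between null statistics are at least $-r$.
\textit{The choice $r=1$ is always allowed.} The choice $r=0$ is allowed if $\cB=\emptyset$ and
$G$ is nonnegatively correlated. Put
\[
 \kappa=\sqrt{1+r},\qquad \gamma_\alpha=\frac{1-e^{-\alpha}}{e},
\]
and define $\psi(x)>x$ by $\bar\Phi(\psi(x)/\kappa)=\gamma_\alpha\bar\Phi(x/\kappa)$. The gap
rule uses the threshold
\[
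 \qgap=\inf\big\{x\ge0\ \big|\ \text{no } Z_i,\ i\in I, \text{ lies in } (x,\psi(x))\big\}.
\]

\begin{theorem}\label{thm:gap}
Assume {\rm\textbf{(A1)}} and {\rm\textbf{(A2)}}, and let $r$ be as above. Let $\mu$, $\cA$ and
$\cB$ be arbitrary.
\begin{itemize}
\item[(a)] The threshold $\qgap$ yields $(1-\alpha)$-SCoRE sets.
\item[(b)] If no statistic lies strictly between $M_+$ and
$\big(M_+^2+2\kappa^2\log(1/\gamma_\alpha)\big)^{1/2}$, then $\qgap\le M_+$.
\end{itemize}
\end{theorem}

When the inclusions in \eqref{eq:score} hold and the condition in (b) is met, we have
$\qgap=M_+$. The width of the gap needed at height $x$ is of order $1/x$. For $\alpha=0.05$ and
$r=1$ one finds $\psi(0)\approx3.35$ and $\psi(4)\approx5.56$. For $r=0$ one finds
$\psi(4)\approx4.87$.

\begin{remark}
Let $\cA=\cB=\{c\}$ and $x=\|G\|_\infty<\infty$. Suppose that
$|\mu-c|\ge(x+\psi(x))\tau\sigma$ wherever $\mu\ne c$. Then false claims have $Z_i\le x$ and
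true claims have $Z_i\ge\psi(x)$. Hence $\qgap\le x$, and every true claim is made, however
many there are. The required jump is $2x+O(1/x)$ standard errors. The corresponding
guarantee for thresholding at the unknown value $\|G\|_\infty$ requires more than $2x$.
\end{remark}

Exact normality can be replaced by a uniform limit theorem. The target may then change
with $N$, and neither a bootstrap nor an estimate of the level set is needed.

\begin{corollary}\label{cor:ULT}
Let $\mu_N$, $\cA_N$ and $\cB_N$ be arbitrary sequences, and let $\tau_N\sigma$ be known. Assume
that $G_N=(\hat\mu_N-\mu_N)/(\tau_N\sigma)$ converges weakly in $\ell^\infty(S)$ to a tight
centered Gaussian process with unit variances. Then, for $\qgap$ with $r=1$, the lower limit
of the left-hand side of \eqref{eq:score} is at least $1-\alpha$.
\end{corollary}

\subsection{The Window Rule}

A few signals of unlucky size can fill a gap. The next rule asks only that a window of
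heights be thinly populated. For integers $j\ge0$ define $t_j$ by $2\bar\Phi(t_j)=e^{-j}$.
Call $j$ \textit{certified} if, for some integer $0\le l\le j-2$,
\begin{equation}\label{eq:certified}
 2j^4\big(1+\#\{i\in I\mid t_l<Z_i<t_j\}\big)\ \le\ \alpha\, e^{\,j-l}.
\end{equation}
Under \textbf{(A3)} all large $j$ are certified. Let $\qwin=t_j$ for the smallest certified $j$.

\begin{theorem}\label{thm:window}
Assume {\rm\textbf{(A1)}} and {\rm\textbf{(A3)}}. Let $\mu$ and the correlations be arbitrary.
\begin{itemize}
\item[(a)] The threshold $\qwin$ yields $(1-\alpha)$-SCoRE sets.
\item[(b)] There is a universal constant $C$ such that, for all data and all $x\ge0$,
\begin{equation}\label{eq:oracleineq}
 \qwin^{\,2}\le Q(x)^2+C\log\frac{2+Q(x)}{\alpha},
\end{equation}
where $Q(x)=\big(x^2+2\log(1+\#\{i\in I\mid Z_i>x\})\big)^{1/2}$.
\end{itemize}
\end{theorem}

Two choices of $x$ are of interest. The choice $x=0$ gives the Bonferroni threshold to first
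order. The choice $x=M_+$ gives $Q(x)^2\le M_+^2+2\log(1+k)$, where $k$ is the number of true
claims. The size of $S$ does not enter the second bound. In both cases
$\qwin\le Q(x)+o(1)$ as $Q(x)\to\infty$ with $\alpha$ fixed.

\subsection{The Misclassified Volume}

Let $\cA=\cB=\{c\}$. If $(\hat\mu-c)/\sigma$ is continuous on a connected domain and has a zero,
there is no gap below its largest absolute value, and the gap rule makes no claim. A
guarantee in terms of volume is still available. For $g>1$ put
\begin{equation}\label{eq:vartheta}
 \vartheta(g)=\frac{g+1}{e^{g-1}-1}.
\end{equation}

\begin{theorem}\label{thm:volume}
Assume {\rm\textbf{(A1)}} and {\rm\textbf{(A2)}}. Let $\nu$ be a finite Borel measure on $S$, and
let $(\mu-c)/\sigma$ be Borel measurable. Fix $q$ with $g=-\log(2\bar\Phi(q))>1$, and write
$\hat\cU=\hat\cU_{c+q\tau\sigma}$ and $\hat\cL=\hat\cL_{c-q\tau\sigma}$. Define the
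misclassified and the undecided volume by
\[
 V=\nu(\hat\cU\setminus\cU_c)+\nu(\hat\cL\setminus\cL_c),\qquad
 D=\nu\big(S\setminus(\hat\cU\cup\hat\cL)\big).
\]
Then $\E\big[V/(V+D)\big]\le\vartheta(g)$.
\end{theorem}

For $q=3.5$ the bound is about $0.011$. Markov's inequality gives
$\Prb[V>\lambda D]\le(1+1/\lambda)\vartheta(g)$ for every $\lambda>0$. The volume $D$ is
observed. For a steep target it is the volume of a thin band around the contour, and so is
much smaller than $\nu(S)$.

%========================================================================
\section{Hypothesis Testing and Confidence Bands}\label{scn:testing}
%========================================================================

By the duality in \cite[Proposition 1]{SCoRE}, Theorems \ref{thm:gap} and \ref{thm:window}
give tests with strong control of the familywise error rate. The gap rule has a simple form
in terms of $p$-values.

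\begin{corollary}\label{cor:pvalues}
Let $X$ be a Gaussian vector in $\R^m$ with mean $\theta$ and unit variances. In each case
below let $p_{(1)}\le\dots\le p_{(m)}$ be the ordered $p$-values, and put $p_{(m+1)}=1$. If no
index $j$ qualifies, declare nothing.
\begin{itemize}
\item[(a)] Let the correlations be arbitrary and $p_s=2\bar\Phi(|X_s|)$. Take the largest
$j\le m$ with $p_{(j)}\le\gamma_\alpha^2\,p_{(j+1)}$. For the $j$ smallest $p$-values, declare that
$\theta_s$ is nonzero and has the sign of $X_s$.
\item[(b)] Let the correlations be nonnegative and $p_s=\bar\Phi(X_s)$. Take the largest
$j\le m$ with $p_{(j)}\le\gamma_\alpha\,p_{(j+1)}$. For the $j$ smallest $p$-values, declare that
$\theta_s>0$.
\end{itemize}
In both cases the probability of any false declaration is at most $\alpha$.
\end{corollary}

\begin{remark}
For $\alpha\le0.3$ we have $\gamma_\alpha^2\ge\alpha^2/10$, which gives the rule quoted in the
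abstract. The case $m=1$ shows that no ratio above $\alpha$ can be valid. The ratio in (b) is
therefore optimal up to a factor that tends to $e$ as $\alpha\to0$.
\end{remark}

A band gives SCoRE sets for all levels at once \cite{Ren}. The following band is valid for
every target, and it adapts to the correlation when the target differs from a reference
function at few sites.

\begin{corollary}\label{cor:band}
Assume {\rm\textbf{(A1)}}, let $S$ be finite, and let $\alpha<1/2$. Fix a function $c$ and put
$X=(\hat\mu-c)/(\tau\sigma)$. Define $\bar q$ like $\qwin$, but with the count in
\eqref{eq:certified} replaced by $\#\{s\mid |X(s)|>t_l\}$. Then
\[
 \Prb\big[\,\forall s\in S:\ |\hat\mu(s)-\mu(s)|\le(\bar q+2z_\alpha)\tau\sigma(s)\,\big]\ge1-2\alpha .
\]
If $\mu\ne c$ at no more than $k$ sites, then $\bar q$ satisfies \eqref{eq:oracleineq} with
$Q(x)^2$ replaced by $\|G\|_\infty^2+2\log(1+k)$.
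\end{corollary}

%========================================================================
\section{Scheff\'e Type Noise and the Price of an Unknown Covariance}\label{scn:price}
%========================================================================

We now show that the term $2\log k$ cannot be removed. In this section
$S=\{1,\dots,m\}$, $\tau\sigma\equiv1$ and $\cA=\cB=\{0\}$, so that $\hat\mu\sim N(\mu,\Sigma)$
for a correlation matrix $\Sigma$.

A \textit{procedure} specifies, for every $m$, a measurable map $\hat\mu\mapsto(\hat\cU,\hat\cL)$.
It need not be a thresholding rule. We call it \textit{covariance-free} if
\[
 \Prb\big[\hat\cU\subseteq\cU_0\ \wedge\ \hat\cL\subseteq\cL_0\big]\ge1-\alpha
 \qquad\text{for all } m,\ \mu \text{ and } \Sigma .
\]
Let $\cM(q,k)$ be the class of all $(m,\mu,\Sigma)$ for which $q^*\le q$ and $\mu$ has at most
$k$ nonzero entries.

\begin{definition}[\textbf{Smallest detectable signal}]
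Fix $\beta\in(0,1-\alpha)$. A procedure \textit{detects $\Delta$} on $\cM(q,k)$ if
$\Prb[s\in\hat\cU]\ge1-\beta$ for every member of $\cM(q,k)$ and every $s$ with $\mu(s)\ge\Delta$.
Let $\Delta^*(q,k)$ be the infimum of all $\Delta$ that some covariance-free procedure detects.
The procedure may depend on $q$ and $k$.
\end{definition}

Thresholding at the unknown $q^*$ has the required power at $\Delta=q+z_\beta$. The
procedures of Bonferroni and Holm detect no finite $\Delta$, because $m$ is unrestricted.

\begin{theorem}\label{thm:price}
There is a constant $C=C(\alpha,\beta)$ such that the following holds for all $q\ge C$ and
$k\ge1$.
\begin{itemize}
\item[(a)] We have
\[
 \Big|\,\Delta^*(q,k)-\sqrt{q^2+2\log k}\,\Big|\le C .
\]
The upper bound is attained by the window rule, which uses neither $q$ nor $k$.
\item[(b)] A procedure that is valid for all joint laws with $N(\mu(s),1)$ marginals detects
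no finite $\Delta$ on $\cM(q,k)$.
\end{itemize}
\end{theorem}

\begin{remark}
The lower bound uses the noise of Scheff\'e's problem, as in \cite[Section 5]{SCoRE}. Take
very many random contrasts of a standard Gaussian vector of dimension about $q^2$. Their
values fill an interval close to $(-q,q)$. Roughly $ke^{q^2/2}$ independent null statistics
can be hidden among them, since only about $k$ of these stick out of the interval. No
procedure can tell those $k$ from true signals, and the largest of them has height about
$\sqrt{q^2+2\log k}$.
\end{remark}

%========================================================================
\section{Discussion}\label{scn:discussion}
%========================================================================

For jointly Gaussian statistics, adaptation to dependence does not require estimating the
dependence. One realization is enough to certify a threshold close to the oracle when
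signals are few, or when they are separated from the noise by a gap. In the setting of
Theorem \ref{thm:price}, an unknown covariance adds $2\log k$ to the squared threshold. The
price is thus governed by the number of signals and not by the number of tests.

The results have clear limits. The variances must be known. The gain in familywise error
control requires that few statistics lie just above the largest null statistic. This
fails for a smooth signal on a fine grid, where only Theorem \ref{thm:volume} is
informative. The factor $2j^4$ in \eqref{eq:certified} is large, so the window rule beats
Bonferroni only when the tests are extremely redundant. One can always split $\alpha$ and
take the smallest of the gap, window and Bonferroni thresholds. Neither of our rules is
monotone, since increasing one statistic can fill a gap and cancel other claims.

Several questions remain open. We do not know whether the ratio $\gamma_\alpha^2$ in
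Corollary \ref{cor:pvalues}(a) can be raised to a multiple of $\alpha$. We do not know
whether the factor $j^4$ can be replaced by one that depends only on the length $j-l$ of the
window. Our lower bound lets $m$ tend to infinity, and so it does not determine the
smallest detectable signal for a given $m$. It would also be useful to combine these
inequalities with the geometry of $S$, so that clusters are counted in place of sites.

%========================================================================
\appendix

%========================================================================
\section{Auxiliary Lemmata}
%========================================================================

The first four lemmas are known results.

\begin{lemma}[Noise stability, \cite{Neeman}]\label{lem:neeman}
Let $(G_1,\dots,G_n)$ be a centered Gaussian vector with unit variances and nonnegative
correlations. Let $A_i\subseteq\R$ be Borel sets with $\Prb[G_i\in A_i]=\Phi(x_i)$. Then
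\[
 \Prb[\,\forall i:\ G_i\in A_i\,]\le\Prb[\,\forall i:\ G_i\le x_i\,].
\]
\end{lemma}

\begin{lemma}[The normal hazard rate, \cite{Sampford}]\label{lem:hazard}
The function $h=\Lambda'=\phi/\bar\Phi$ is convex on $\R$, and $h(x)>x$ and $0<h'(x)<1$ for all
$x$. In particular, $\Lambda$ is convex, $h(x)/x$ decreases on $(0,\infty)$, and $h(x)\le1+x$
for $x\ge0$.
\end{lemma}

\begin{lemma}[Gaussian isoperimetry, see \cite{Ledoux}]\label{lem:iso}
Let $\xi$ be a standard Gaussian vector and let $f$ be $L$-Lipschitz. If
$\Prb[f(\xi)\le x]\ge\Phi(z)$, then $\Prb[f(\xi)\le x+Lt]\ge\Phi(z+t)$ for all $t\ge0$.
\end{lemma}

\begin{lemma}[Caro--Wei, see \cite{AlonSpencer}]\label{lem:carowei}
Every finite graph has an independent set of size at least $\sum_i(1+\deg i)^{-1}$.
\end{lemma}

\begin{lemma}\label{lem:insert}
Let $R\ll P$ be probability measures on $\R$. Let $P_{m,l}$ be the law of a uniformly random
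arrangement of $l$ draws from $R$ and $m-l$ draws from $P$, all independent. For fixed $l$,
the total variation distance $d_{TV}(P_{m,l},P^{\otimes m})$ tends to zero as $m\to\infty$.
\end{lemma}

\begin{proof}
For $l=1$ the density is $m^{-1}\sum_{i}(dR/dP)(x_i)$, which tends to $1$ in
$L^1(P^{\otimes m})$ by the law of large numbers. Inserting one draw from $R$ at a random
position maps $P_{m-1,l-1}$ to $P_{m,l}$, and it maps $P^{\otimes(m-1)}$ to $P_{m,1}$. Hence
$d_{TV}(P_{m,l},P_{m,1})\le d_{TV}(P_{m-1,l-1},P^{\otimes(m-1)})$. The claim follows by
induction on $l$.
\end{proof}

%========================================================================
\section{The Metatheorem}\label{app:meta}
%========================================================================

\begin{theorem}[Metatheorem]\label{thm:meta}
Let $Y=(Y_1,\dots,Y_n)$ be Gaussian with unit variances, means $\theta_i\le0$ and correlation
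matrix $\Sigma$. Write $Y_{(1)}\ge\dots\ge Y_{(n)}$ for its order statistics, and put
$Y_{(n+1)}=-\infty$.
\begin{itemize}
\item[(a)] Let $r\in[0,1]$ satisfy $\Sigma_{ij}\ge-r$ for all $i,j$, and let $\kappa=\sqrt{1+r}$.
Then for every $g>0$,
\[
 \E\sum_{j=1}^n\Big(\Lambda(Y_{(j)}/\kappa)-\Lambda(Y_{(j+1)}/\kappa)-g\Big)_+
 \le-\log(1-e^{-g}).
\]
\end{itemize}
Now let $\Sigma$ be arbitrary, let $u<v$ satisfy $g=\Lambda(v)-\Lambda(u)>1$, and let $\vartheta$
be as in \eqref{eq:vartheta}.
\begin{itemize}
\item[(b)] For every integer $k\ge0$,
\[
 \Prb\big[\,Y_{(1)}\ge v,\ \#\{i\mid u<Y_i<v\}\le k\,\big]\le(k+1)\,\vartheta(g).
\]
\item[(c)] We have
\[
 \E\left[\frac{\#\{i\mid Y_i\ge v\}}{\#\{i\mid Y_i>u\}}\right]\le\vartheta(g).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) is sharp for $r=0$. For independent centered coordinates the $j$th spacing is
exponential with mean $1/j$. The left-hand side is then $\sum_{j\le n}e^{-jg}/j$, which
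converges to the right-hand side.
\end{remark}

\begin{proof}[Proof of (a)]
Denote the sum by $\Gamma(Y/\kappa)$, and put $\delta=-\log(1-e^{-g})$.

First let $r=0$. For $y>0$ let $E_y$ be the event that no $\Lambda(Y_i)$ lies in $(y,y+g)$.
Consider the function
\[
 f(x)=\one\{y<\Lambda(x)<y+g\}-\one\{\Lambda(x)>y+\delta\}.
\]
It satisfies $\int f\phi=e^{-y}(1-e^{-g})-e^{-y-\delta}=0$. It is nonnegative to the left of
some point and nonpositive to the right of it. The ratio $\phi(x-\theta_i)/\phi(x)$ is
nonincreasing in $x$, so $\E f(Y_i)\ge0$. Equivalently,
\[
 \Prb\big[\Lambda(Y_i)\notin(y,y+g)\big]\le\Prb\big[\Lambda(Y_i)\le y+\delta\big].
\]
Lemma \ref{lem:neeman}, applied to $Y-\theta$, now gives
$\Prb[E_y]\le\Prb[\Lambda(Y_{(1)})\le y+\delta]$. The event $E_y$ contains
$\{\Lambda(Y_{(1)})\le y\}$. Therefore
\begin{equation}\label{eq:onelevel}
 \Prb\big[E_y,\ \Lambda(Y_{(1)})>y\big]\le\Prb\big[y<\Lambda(Y_{(1)})\le y+\delta\big].
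\end{equation}
The set of $y>0$ for which the event on the left occurs has Lebesgue measure $\Gamma(Y)$.
Integrating \eqref{eq:onelevel} over $y>0$ yields $\E\Gamma(Y)\le\delta$.

For general $r$ let $W$ be standard normal and independent of $Y$, and put
$\tilde Y_i=(Y_i+\sqrt r\,W)/\kappa$. This vector has unit variances, nonpositive means and
correlations $(\Sigma_{ij}+r)/(1+r)\ge0$. Hence $\E\Gamma(\tilde Y)\le\delta$. For
$-\infty\le x'\le x$ the function
\[
 w\mapsto\Lambda(x+w)-\Lambda(x'+w)=\int_{x'}^xh(t+w)\,dt
\]
is convex by Lemma \ref{lem:hazard}. A common shift preserves the order of the coordinates,
so $\Gamma(\tilde Y)$ is a convex function of $W$. Jensen's inequality gives
$\Gamma(Y/\kappa)\le\E[\Gamma(\tilde Y)\mid Y]$, which proves (a).
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Define $u'\in(u,v)$ by $\Lambda(u')=\Lambda(u)+1$, and put
\[
 F=\{i\mid u'\le Y_i<v\},\qquad w(y)=\frac{\phi(y)}{\bar\Phi(u')-\bar\Phi(v)} .
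\]

\textit{Step 1: moving one coordinate.}
Define the vector $Y^{i,y}$ by
\[
 Y^{i,y}_j=Y_j+\Sigma_{ij}(y-Y_i).
\]
It is independent of $Y_i$, and its law is the conditional law of $Y$ given $Y_i=y$. Since
$\phi(x-\theta_i)/\phi(x)$ is nonincreasing, we have $\phi(y-\theta_i)\le w(y)\Prb[i\in F]$ for
$y\ge v$. Hence, for all nonnegative measurable functions $f_i$,
\begin{equation}\label{eq:transport}
 \E\sum_if_i(Y)\one\{Y_i\ge v\}
 \le\int_v^\infty w(y)\,\E\Big[\sum_{i\in F}f_i(Y^{i,y})\Big]\,dy .
\end{equation}
The substitution $t=\Lambda(y)-\Lambda(v)$ also gives
\begin{equation}\label{eq:integral}
 \int_v^\infty w(y)\big(\Lambda(y)-\Lambda(u)\big)\,dy
 =\frac{(g+1)\bar\Phi(v)}{\bar\Phi(u')-\bar\Phi(v)}=\vartheta(g).
\end{equation}

\textit{Step 2: a graph on $F$.}
Fix $y\ge v$ and put $\eta=(u'-u)/(y-u')$. Join distinct $i,j\in F$ if $\Sigma_{ij}>-\eta$. For
$i\in F$ we have $0<y-Y_i\le y-u'$. So every neighbour $j$ of $i$ satisfies
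\begin{equation}\label{eq:neighbour}
 Y^{i,y}_j>u'-\eta(y-u')=u .
\end{equation}
If $J$ is a nonempty independent set of this graph, then
\[
 0\le\operatorname{Var}\Big(\sum_{i\in J}Y_i\Big)\le|J|-\eta|J|(|J|-1).
\]
By the convexity of $\Lambda$ it follows that
\begin{equation}\label{eq:independent}
 |J|\le1+\frac1\eta=\frac{y-u}{u'-u}\le\Lambda(y)-\Lambda(u).
\end{equation}

\textit{Step 3: proof of (c).}
Take $f_i(x)=1/\max(1,\#\{j\mid x_j>u\})$. By \eqref{eq:neighbour} and $Y_i^{i,y}=y>u$, we
have $f_i(Y^{i,y})\le(1+\deg i)^{-1}$ for $i\in F$. Lemma \ref{lem:carowei} and
\eqref{eq:independent} bound the inner sum in \eqref{eq:transport} by $\Lambda(y)-\Lambda(u)$.
Now \eqref{eq:integral} gives (c).

\textit{Step 4: proof of (b).}
Two coordinates of $Y$ are either almost surely equal or almost surely different. Deleting
duplicates can only enlarge the event in (b), so we may assume that there are no ties. Let
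$f_i(x)$ be the indicator that at most $k$ coordinates of $x$ lie in $(u,x_i)$. On the event
in (b), the smallest coordinate $Y_i\ge v$ has $f_i(Y)=1$. The probability in (b) is therefore
at most the left-hand side of \eqref{eq:transport}.

Fix $y\ge v$ and let $F'=\{i\in F\mid f_i(Y^{i,y})=1\}$. Suppose that $j$ is a neighbour of $i$
with $Y_j<Y_i$. Then $Y_j^{i,y}<y$, because $\Sigma_{ij}\le1$, and $Y_j^{i,y}>u$ by
\eqref{eq:neighbour}. Thus each $i\in F'$ has at most $k$ neighbours with a smaller value.
Colouring $F'$ greedily, in increasing order of $Y_i$, splits it into at most $k+1$
independent sets. By \eqref{eq:independent},
\[
 |F'|\le(k+1)\big(\Lambda(y)-\Lambda(u)\big).
\]
Now \eqref{eq:transport} and \eqref{eq:integral} give (b).
\end{proof}

%========================================================================
\section{Proofs of the Results in Section \ref{scn:main}}
%========================================================================

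\subsection{Proof of Theorem \ref{thm:gap}}

Put $g_\alpha=-\log(1-e^{-\alpha})$. Then $-\log(1-e^{-g_\alpha})=\alpha$ and
$\log(1/\gamma_\alpha)=g_\alpha+1$.

\begin{lemma}\label{lem:gaptail}
Assume {\rm\textbf{(A1)}} and {\rm\textbf{(A2)}}, and let $t>0$. Let $H_t$ be the event that there
are $x<y$ such that $M>x$, no null statistic lies in $(x,y)$, and
$\Lambda(y/\kappa)-\Lambda(x/\kappa)\ge g_\alpha+t$. Then $\Prb^*[H_t]\le\alpha/t$.
\end{lemma}

\begin{proof}
We may assume that $I_0\neq\emptyset$. Each null statistic has the form $\theta\pm G(s)$ with
$\theta\le0$. It is thus a continuous function of the triple $(s,\pm1,\theta)$, which ranges
over a separable space. Hence there is a fixed sequence $Y_1,Y_2,\dots$ of null statistics
whose values are always dense in the set of all null values.

On $H_t$ some $Y_i$ exceeds $x$, and it is then at least $y$. For all large $n$, two
consecutive order statistics of $(Y_1,\dots,Y_n)$ therefore enclose $(x,y)$, where the lower
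one may be $-\infty$. So the sum in Theorem \ref{thm:meta}(a), with $g=g_\alpha$, is at least
$t$ for all large $n$. For each $n$ this has probability at most $\alpha/t$ by Markov's
inequality. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
The set in the definition of $\qgap$ is closed, since $\psi$ is continuous. If $M>\qgap$, then
$x=\qgap$ is finite and $(x,\psi(x))$ contains no statistic. So $H_1$ occurs, and Lemma
\ref{lem:gaptail} proves (a).

For $x\ge0$ the inequality $h(t)>t$ gives
\[
 \log(1/\gamma_\alpha)=\Lambda(\psi(x)/\kappa)-\Lambda(x/\kappa)
 \ge\frac{\psi(x)^2-x^2}{2\kappa^2}.
\]
If $M_+$ is finite, the condition in (b) thus implies that $(M_+,\psi(M_+))$ contains no
statistic. This proves (b), which is trivial when $M_+=\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ULT}}

The tight Gaussian limit $G$ satisfies \textbf{(A2)} for its standard deviation semimetric
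\cite[Example 1.5.10]{VW}. Fix $R>0$ and $t\in(0,1)$. By uniform continuity there is
$\epsilon>0$ such that
\[
 \Lambda\big((\psi(x)-\epsilon)/\kappa\big)-\Lambda\big((x+\epsilon)/\kappa\big)\ge g_\alpha+t
 \qquad\text{for all }x\in[0,R].
\]
Let $E_N$ be the set of all $f\in\ell^\infty(S)$ with $\|f\|_\infty\le R$ for which the inclusions
in \eqref{eq:score} fail when $\hat\mu_N=\mu_N+\tau_N\sigma f$. For $f\in E_N$ the threshold
$x=\qgap$ lies in $[0,R]$, the interval $(x,\psi(x))$ contains no statistic, and some null
statistic is at least $\psi(x)$.

Suppose that $\|G-f\|_\infty<\epsilon$ for some $f\in E_N$. Then $H_t$ occurs for the Gaussian
data $\mu_N+\tau_N\sigma G$, with the interval $(x+\epsilon,\psi(x)-\epsilon)$. The function
$F_N(f)=(1-\operatorname{dist}(f,E_N)/\epsilon)_+$ therefore satisfies $\E F_N(G)\le\alpha/t$ by
Lemma \ref{lem:gaptail}.

The functions $F_N$ are uniformly bounded and uniformly Lipschitz. Hence
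$\E^*F_N(G_N)-\E F_N(G)\to0$, see \cite[Section 1.12]{VW}. The upper limit of the outer
probability of failure is thus at most $\alpha/t+\Prb[\|G\|_\infty\ge R]$. Let $t\to1$ and
$R\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:window}}

(a) Let $Y$ be any vector as in Theorem \ref{thm:meta}. We show that, with probability at
least $1-\alpha$, the implication
\begin{equation}\label{eq:allwindows}
 2j^4\big(1+\#\{i\mid t_l<Y_i<t_j\}\big)\le\alpha e^{j-l}
 \quad\Longrightarrow\quad Y_{(1)}<t_j
\end{equation}
holds for all $0\le l\le j-2$.

Fix such a pair, so that $g=\Lambda(t_j)-\Lambda(t_l)=j-l\ge2$. Put
$k+1=\lfloor\alpha e^g/(2j^4)\rfloor$. If this number is zero, the premise never holds. Otherwise
Theorem \ref{thm:meta}(b) bounds the probability that the implication fails by
\[
 \frac{\alpha e^g}{2j^4}\,\vartheta(g)\le\frac{\alpha e^2}{2(e-1)}\cdot\frac{g+1}{j^4}.
\]
We have $e^2/(2(e-1))<2.151$ and, with $\zeta$ the Riemann zeta function,
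\[
 \sum_{j\ge2}\sum_{g=2}^j\frac{g+1}{j^4}=\sum_{j\ge1}\frac{j^2+3j-4}{2j^4}
 =\frac{\zeta(2)+3\zeta(3)-4\zeta(4)}2<0.461 .
\]
The product of these two constants is less than one, which proves \eqref{eq:allwindows}.

Now let $Y$ be the vector of null statistics. Its counts are at most the counts in
\eqref{eq:certified}. So \eqref{eq:allwindows} implies $M<\qwin$.

(b) Let $k=\#\{i\mid Z_i>x\}$, and let $l\geq0$ be the smallest integer with $t_l\ge x$. By Lemma
\ref{lem:hazard} we have $\bar\Phi(x)\ge\phi(x)/(1+x)$. Hence
\[
 l\le1-\log(2\bar\Phi(x))\le x^2/2+\log(1+x)+2 .
\]
Put $L=l+\log(3(1+k)/\alpha)\ge1$ and $j=\lceil L+4\log L+15\rceil$. Then $j\le21L$, and so
$j-4\log j\ge L+15-4\log21\ge L$. Also $j\geq l+2$, and at most $k$ statistics exceed $t_l$.
Therefore $j$ is certified. Since $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, we obtain
\[
 \qwin^{\,2}\le t_j^2\le2j\le2L+8\log L+32 .
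\]
Finally, $2L\le Q(x)^2+2\log(1+Q(x))+4+2\log(3/\alpha)$. This gives \eqref{eq:oracleineq}. \qed

\subsection{Proof of Theorem \ref{thm:volume}}

We may assume that $\nu$ is a probability measure. Draw sites $s_1,s_2,\dots$ independently
from $\nu$, and independently of $G$. Let $V_n$ and $D_n$ count the misclassified and the
undecided sites among the first $n$.

Condition on the sites, and let $Y$ list the null statistics at $s_1,\dots,s_n$, with
repetitions. Each site has at most one positive null statistic. A site that has one is
either misclassified or undecided. Hence $\#\{Y_i>0\}\le V_n+D_n$ and $\#\{Y_i\ge q\}\ge V_n$.
Theorem \ref{thm:meta}(c), with $u=0$ and $v=q$, gives
\[
 \E\big[V_n/(V_n+D_n)\big]\le\vartheta(g).
\]
By the law of large numbers, $V_n/n\to V$ and $D_n/n\to D$ almost surely. So
$V/(V+D)\le\liminf_nV_n/(V_n+D_n)$, and Fatou's lemma proves the claim. \qed

%========================================================================
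\section{Proofs of the Results in Section \ref{scn:testing}}
%========================================================================

\subsection{Proof of Corollary \ref{cor:pvalues}}

(a) Apply Theorem \ref{thm:gap} with $\hat\mu=X$, $\cA=\cB=\{0\}$ and $r=1$. Let $0\le x<y$ be
the absolute $z$-scores that correspond to $p_{(j+1)}$ and $p_{(j)}$. Since $h(t)/t$ decreases,
\[
 \Lambda(y/\sqrt2)-\Lambda(x/\sqrt2)=\int_x^y\frac{h(t/\sqrt2)}{\sqrt2}\,dt
 \ge\frac12\int_x^yh(t)\,dt\ge\log(1/\gamma_\alpha).
\]
Thus $\psi(x)\le y$, and so $\qgap\le x<y$. Every declaration is therefore a claim made by the
gap rule.

(b) Suppose that a false declaration is made. Then the ordered null $p$-values, followed by
$1$, contain two consecutive terms with ratio at most $\gamma_\alpha$. The sum in Theorem
\ref{thm:meta}(a), for the null statistics with $r=0$ and $g=g_\alpha$, is then at least one.
By Markov's inequality this has probability at most $\alpha$. \qed

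\subsection{Proof of Corollary \ref{cor:band}}

Let $Y_s=G(s)$ if $\mu(s)\ge c(s)$, and $Y_s=-G(s)$ otherwise. Then $Y$ is centered and
$Y_s\le|X(s)|$. So \eqref{eq:allwindows} gives $\max_sY_s\le\bar q$ with probability at least
$1-\alpha$.

The variable $\max_s(-Y_s)-\max_sY_s$ is an odd $2$-Lipschitz function of a standard Gaussian
vector. It therefore has median zero. By Lemma \ref{lem:iso} it exceeds $2z_\alpha$ with
probability at most $\alpha$. Hence $\|G\|_\infty\le\bar q+2z_\alpha$ with probability at least
$1-2\alpha$.

The proof of Theorem \ref{thm:window}(b) used only a bound on the number of statistics above
$t_l$, so it applies to $\bar q$. Take $x=\|G\|_\infty$, for which $\#\{s\mid|X(s)|>x\}\le k$. \qed

%========================================================================
\section{Proofs of the Results in Section \ref{scn:price}}
%========================================================================

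In this appendix $C_1,C_2,\dots$ depend only on $\alpha$ and $\beta$.

\subsection{Proof of the Upper Bound in Theorem \ref{thm:price}(a)}

The window rule is covariance-free by Theorem \ref{thm:window}(a). Consider a member of
$\cM(q,k)$. The variable $M$ is a $1$-Lipschitz function of a standard Gaussian vector, and
$\Prb[M\le q]\ge1-\alpha$. By Lemma \ref{lem:iso}, we have $M\le q+C_1$ with probability at least
$1-\beta/2$. On this event at most $k$ statistics exceed $x=q+C_1$. Theorem
\ref{thm:window}(b) then gives
\[
 \qwin\le\sqrt{q^2+2\log k}+C_2 .
\]
Moreover, $\hat\mu(s)>\mu(s)-z_{\beta/2}$ with probability $1-\beta/2$. So the rule detects
$\sqrt{q^2+2\log k}+C_2+z_{\beta/2}$. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:price}(a)}

\textit{Step 1: parameters.}
Put $\epsilon=(1-\alpha-\beta)/6$. Let $W,\zeta_1,\zeta_2,\dots$ be standard normal, and let $\xi$ be
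a standard Gaussian vector in $\R^{K-1}$. By tightness there is $T=T(\epsilon)>0$ such that, for
all $K\ge2$ and $n\ge1$, each of the events
\begin{equation}\label{eq:bad}
 |W|>T,\qquad \|\xi\|\le\sqrt K-T,\qquad \max_{j\le n}\zeta_j<\sqrt{2\log n}-T
\end{equation}
has probability at most $\epsilon$. Choose
\[
 K=\Big\lfloor\big(q-\sqrt{2\log(1/\alpha)}\big)^2\Big\rfloor,\qquad
 x=\sqrt K-3T,\qquad
 n=\Big\lfloor\frac{\epsilon k}{2\bar\Phi(x)}\Big\rfloor .
\]
For $q\ge C_3$ we have $K\ge3$, $x>0$ and $n\ge\epsilon ke^{x^2/2}/2\ge1$. Gaussian concentration
shows that the $(1-\alpha)$-quantile of $\chi_K$ is at most $\sqrt K+\sqrt{2\log(1/\alpha)}\le q$. Put
\[
 \Delta=\sqrt{2\log n}-2T\ \ge\ \sqrt{q^2+2\log k}-C_4 .
\]
Assume that a covariance-free procedure detects $\Delta$. We derive a contradiction.

\textit{Step 2: two laws for the data.}
Let $e_1,e_2,\dots$ be uniform on the unit sphere of $\R^{K-1}$. All the random elements
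introduced so far are independent. Define
\[
 B_l=\langle e_l,\xi\rangle,\qquad V_j=\zeta_j+W-T\quad(j\le n).
\]
Let $J\subseteq\{1,\dots,n\}$ consist of the index of the largest $\zeta_j$ and of all $j$ with
$|\zeta_j|>x$. For $m>n$, let $P_0$ be the law of a uniformly random arrangement of
\[
 V_1,\dots,V_n,\ B_1,\dots,B_{m-n},
\]
and let $P_1$ be the law of a uniformly random arrangement of
\[
 (V_j)_{j\in J},\ B_1,\dots,B_{m-|J|}.
\]

\textit{Step 3: under $P_0$ there is usually nothing to find.}
Condition on $W$, the $e_l$ and the arrangement. The data are then Gaussian with unit
variances, and each mean is $W-T$ or $0$. If $W\le T$, then $\cU_0=\emptyset$. Since the
procedure is covariance-free,
\begin{equation}\label{eq:P0}
 P_0[\hat\cU\ne\emptyset]\le\alpha+\epsilon .
\end{equation}

\textit{Step 4: under $P_1$ something must be found.}
Condition instead on the $\zeta_j$, the $e_l$ and the arrangement. The data are again Gaussian
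with unit variances. The entries $V_j$ now have mean $\zeta_j-T$ and share the noise $W$, and
all other means vanish. Here $M\le(\|\xi\|^2+W^2)^{1/2}\sim\chi_K$, so $q^*\le q$.

The expected number of $j\le n$ with $|\zeta_j|>x$ is at most $\epsilon k$. By Markov's inequality
this number is at most $k-1$ with probability at least $1-\epsilon$, and then $|J|\le k$. By
\eqref{eq:bad}, the largest mean is at least $\Delta$ with probability at least $1-\epsilon$. When
both hold, the conditional model belongs to $\cM(q,k)$ and has a site with $\mu(s)\ge\Delta$.
Hence
\begin{equation}\label{eq:P1}
 P_1[\hat\cU\ne\emptyset]\ge1-\beta-2\epsilon .
\end{equation}

\textit{Step 5: the two laws are close.}
Condition on $\xi$, $W$, $J$ and $(\zeta_j)_{j\in J}$. The $B_l$ are then independent with a common
law $P$, which has a positive density on $(-\|\xi\|,\|\xi\|)$. The $\zeta_j$ with $j\notin J$ are
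independent standard normal variables restricted to
$[-x,x]\cap(-\infty,\max_{i\in J}\zeta_i]$. So the corresponding $V_j$ are independent with a common
law $R$, which has a density.

Outside the first two events in \eqref{eq:bad}, these $V_j$ satisfy
$|V_j|\le x+2T<\|\xi\|$. Then $R\ll P$. By Lemma \ref{lem:insert}, replacing them by further draws
from $P$ changes the law of the arrangement by $o(1)$ in total variation as $m\to\infty$.
Inserting the fixed values $(V_j)_{j\in J}$ at random positions does not increase this
distance. By dominated convergence,
\[
 \limsup_{m\to\infty}d_{TV}(P_0,P_1)\le2\epsilon .
\]
Together with \eqref{eq:P0} and \eqref{eq:P1} this gives $1-\alpha-\beta\le5\epsilon$, which
contradicts the choice of $\epsilon$. A procedure that detects a value also detects every larger
one. Therefore $\Delta^*(q,k)\ge\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:price}(b)}

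Keep $\epsilon$, $T$ and $W$ from the previous proof, and let $q\ge z_{\alpha/2}$. Assume that the
procedure detects some $\Delta>0$. Let $s_0$ be uniform on $S$ and independent of $W$, and put
\[
 \hat\mu(s)=W+\Delta\one\{s=s_0\}.
\]
Given $s_0$ we have $M\le|W|$, so this model belongs to $\cM(q,1)\subseteq\cM(q,k)$. Let $P_1$ now
be the law of $\hat\mu$ conditioned on $|W|\le T$. Then
$P_1[\hat\cU\ne\emptyset]\ge1-\beta-\epsilon$.

The marginals of $P_1$ have a common density $f$, and for large $m$
\[
 f\le\frac{1+e^{\Delta T+\Delta^2/2}/m}{1-\epsilon}\,\phi\le\frac{\phi}{1-2\epsilon}.
\]
Hence $(\phi-(1-2\epsilon)f)/(2\epsilon)$ is the density of a probability measure $R$. The law
$(1-2\epsilon)P_1+2\epsilon R^{\otimes m}$ has standard normal marginals, so every claim is false
under it. Validity would require
\[
 \alpha\ge(1-2\epsilon)(1-\beta-\epsilon)\ge1-\beta-3\epsilon ,
\]
which contradicts the choice of $\epsilon$. \qed

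\end{document}
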